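\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Stat}{\mathcal{S}^{\mathrm{stat}}}
\newcommand{\Erg}{\mathcal{S}^{\mathrm{erg}}}
\newcommand{\hin}{h_{\mathrm{in}}}
\newcommand{\hecho}{h_{\mathrm{echo}}}
\newcommand{\htop}{h_{\mathrm{top}}}
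\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{The anticipation capacity of state-space systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic solution of a state-space system need not be causal: its states may carry information about inputs that have not yet arrived. We determine the largest rate at which this information can be read from the states. For every continuous state map on a compact metric space and every stationary ergodic input, this rate is the minimum of the entropy of the input and a topological invariant that we call the echo entropy. The latter is the exponential growth rate of the number of causal filters needed to track all trajectories. We prove a variational principle for it, in which the fiber entropy of a stationary solution is augmented by the information that its states carry about the next input. Vanishing echo entropy forces all stationary solutions to be causal. The converse holds once the input has a noise channel that the system ignores, and an example shows that it can fail otherwise. No smoothness, invertibility, or contractivity is assumed.
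\end{abstract}

\section{Introduction}

Recurrent models of time series read their data one entry at a time. In reservoir computing, in recurrent neural networks, and in classical filtering, the model is a state-space system $x_t=f(x_{t-1},u_t)$, which updates a state $x_t$ with each new input $u_t$. Since the update never consults a later input, one expects the state to be a summary of the past. This is correct under the echo state property (ESP) \cite{Jaeger}, which asks that each input sequence admit exactly one state sequence. Without the ESP, a choice among several state sequences has to be made, and that choice can depend on the future. This happens, for instance, when the initial state is fitted to an entire dataset.

Ortega and Rossmannek \cite{OR} developed a theory of state-space systems that does not presuppose the ESP. They define a stochastic solution as a joint law of states and inputs under which the state equation holds almost surely. They call it causal if past states and future inputs are conditionally independent given the past inputs, and they prove their results on the number of stochastic solutions for causal ones. To show that non-causal solutions exist, they let a constant state store the value of one input. Such a solution gives away one input, once. We ask whether a solution can keep doing so. \textit{Given the state map and the law of the input, at what rate can measurements of the state reveal future inputs?} We call the supremum of these rates the anticipation capacity. It measures the worst possible look-ahead bias of the model.

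The answer involves a new way of counting solutions. Under the ESP, a single causal filter reproduces all solutions. In general, we count the causal filters needed to follow all trajectories for $n$ steps, and we call the exponential growth rate of this number the echo entropy. We prove that \textit{the anticipation capacity is the minimum of the echo entropy and the entropy of the input}.

Two mechanisms produce anticipation. First, a trajectory that stays on a repeller must have been placed there with knowledge of the future inputs, and its position reveals them. This requires no chaos. Second, a chaotic system has exponentially many trajectories for each input, and the choice among them can carry a message. Our second main result is a variational principle that accounts for both: \textit{the echo entropy is the supremum, over stationary solutions, of fiber entropy plus anticipation rate}. Non-causal solutions cannot be left out of this supremum, even though only causal filters are being counted.

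We then ask when stationary solutions are automatically causal. Vanishing echo entropy is sufficient, and this covers every system with at most countably many solutions per input. It is also necessary if the input has an additional noise channel that the state map ignores. Without such a channel it is not necessary. We construct a chaotic system all of whose stationary solutions are causal, although its non-stationary solutions predict fair coin tosses almost perfectly.

The closest earlier work is the invariance principle of Ledrappier \cite{Led86}, Crauel \cite{Crauel}, Avila and Viana \cite{AV}, and Malicet \cite{Malicet}, surveyed in \cite{Led26}. The anticipation rate of a stationary solution is a version of Furstenberg entropy, which these works bound by Lyapunov exponents. Brown and Rodriguez Hertz \cite{BRH} recently obtained entropy formulas for Furstenberg entropy in the smooth setting. These results concern one invariant measure at a time and use a differentiable or one-dimensional structure. Ours are exact formulas for continuous systems, and they involve all solutions at once. The classical variational principle for driven systems \cite{LW,Bog} counts trajectories with the whole input known in advance, so it sees only the fiber entropy. Covers by causal filters are the sequential covers of Rakhlin, Sridharan, and Tewari \cite{RST}. To our knowledge, neither a variational principle for their growth rate nor the anticipation capacity has been considered before.

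Several of our tools come from information theory. Lemma~\ref{lem_balance} is a form of the conservation law for directed information \cite{MM}. We build filters from random code trees, as in source coding with feed-forward \cite{VP}. We build anticipating solutions by conditioning on a hash value that is independent of the input, an idea familiar from random binning \cite{YAG}. Signaling the future through one's actions is studied in \cite{GHN}. The difficulty in our setting is that a trajectory is chosen only once: it cannot be steered, and pieces of different trajectories cannot be glued together.

Sections~\ref{sec_general} and \ref{sec_stationary} state the results for general and for stationary solutions. Section~\ref{sec_abstract} develops tools that do not use the state equation, and Section~\ref{sec_proofs} derives the results from them. Section~\ref{sec_conclusion} lists what remains open. Appendix~\ref{sec_appendix} proves two known lemmas in the form in which we need them.

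\subsection*{Conventions}

For a sequence $z$, we write $z_{s:t}=(z_s,\dots,z_t)$ and $z_{\le t}=(z_s)_{s\le t}$. The left shift is $\sigma$. A partition is a measurable map into a finite set, and $P(A)$ is the set of probability vectors on a finite set $A$. Logarithms are natural. Entropy, mutual information, and relative entropy are denoted $H$, $I$, and $\KL$. We freely use the chain rule, the data processing inequality, and the continuity of $I(\,\cdot\,;\,\cdot\mid Z)$ along increasing sigma-algebras \cite{Gray}. If $V$ and $V'$ take values in a set of size $M$, then
\begin{equation}\label{eq_fano}
I(V;W\mid Z)\le I(V';W\mid Z)+H(V\mid V'),\qquad H(V\mid V')\le\beta_M(\Pb(V\ne V')).
\end{equation}
The second bound is Fano's inequality. Here, $\beta_M(\delta)$ is $\delta\log M$ plus the binary entropy of $\min\{\delta,1/2\}$, which is an increasing concave function of $\delta$. The main symbols are collected below.

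\begin{center}
\begin{tabular}{lll}
\hline
Object & Symbol & Introduced in\\
\hline
All, stationary, and ergodic solutions & $\Sol$, $\Stat$, $\Erg$ & Definition~\ref{def_solution}\\
Anticipation rate & $\alpha(\mu)$ & Definition~\ref{def_rate}\\
Echo entropy & $\hecho$ & Definition~\ref{def_echo}\\
Input entropy & $\hin$ & Section~\ref{subsec_capacity}\\
Fiber entropy & $h(\mu)$ & Equation~\eqref{eq_fiber}\\
\hline
\end{tabular}
\end{center}

\section{General stochastic solutions}\label{sec_general}

Let $(\Xc,d)$ be a non-empty compact metric space, $\Uc$ a Polish space, and $f\colon\Xc\times\Uc\to\Xc$ a continuous state map. Fix a shift-invariant ergodic probability measure $\Xi$ on $\Uc^{\Z}$. For $u\in\Uc^\Z$, the trajectory that starts in $x$ is given by $f_u^0(x)=x$ and $f_u^t(x)=f(f_u^{t-1}(x),u_t)$.

\subsection{Anticipation rates}

We use the notions of \cite{OR} on the full sequence spaces, with the states continued to positive times by the state equation.

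\begin{definition}\label{def_solution}
A \textbf{stochastic solution} is the law $\mu$ of a process $(X_t,U_t)_{t\in\Z}$ such that $U$ has law $\Xi$ and $X_t=f(X_{t-1},U_t)$ almost surely for all $t$. It is \textbf{causal} if $X_{\le t}$ and $U$ are conditionally independent given $U_{\le t}$ for all $t$. We denote the sets of all, of stationary, and of stationary ergodic stochastic solutions by $\Sol$, $\Stat$, and $\Erg$.
\end{definition}

The set $\Stat$ is non-empty by Lemma~\ref{lem_uniform}. Since $\Xi$ is ergodic, almost all ergodic components of a stationary solution belong to $\Erg$.

If states could be observed with infinite precision, our question would have a trivial answer. For $f(x,u)=x$ on $\Xc=[0,1]$, the digits of the constant state can store the entire input. We therefore observe the states through noisy measurements, whose precision is arbitrary but fixed over time.

\begin{definition}\label{def_rate}
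A \textbf{readout} is a continuous map $\phi\colon\Xc\to P(A)$ for some finite set $A$. Its \textbf{outputs} $Y_t$ have conditional laws $\phi(X_t)$ given $X$. Given $X$, they are independent of each other and of all other random variables. The \textbf{anticipation rate} of $\mu\in\Sol$ is
\[
\alpha(\mu):=\sup_\phi\,\limsup_{n\to\infty}\frac1n\sum_{t=1}^n I(Y_{1:t};U_{t+1}\mid U_{\le t}).
\]
The \textbf{anticipation capacity} of the system is $\sup_{\mu\in\Sol}\alpha(\mu)$.
\end{definition}

A typical readout evaluates a continuous function of the state, adds Gaussian noise, and rounds to finitely many values. The $t$-th summand is what the outputs tell us about the next input beyond what the past inputs do. Causal solutions have anticipation rate zero.

\subsection{Echo entropy}

A \textbf{causal filter} is a sequence $v=(v_t)_{t\ge1}$ of measurable maps $v_t\colon\Uc^\Z\to\Xc$ such that $v_t(u)$ depends only on $u_{\le t}$. It is not required to satisfy the state equation.

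\begin{definition}\label{def_echo}
A finite family of causal filters \textbf{$(n,\eps)$-tracks} the system at the input $u$ if for every $x\in\Xc$ it has a member $v$ with $d(f_u^t(x),v_t(u))\le\eps$ for all $1\le t\le n$. Let $N(n,\eps,\delta)$ be the smallest size of a family that does so on a set of inputs of $\Xi$-measure at least $1-\delta$. The \textbf{echo entropy} is
\[
\hecho=\hecho(f,\Xi):=\sup_{\eps,\delta\in(0,1)}\ \limsup_{n\to\infty}\frac1n\log N(n,\eps,\delta)\in[0,\infty].
\]
\end{definition}

The member of the family may be selected in hindsight, but each member has to run in real time. By compactness, the echo entropy does not depend on the metric chosen for the topology of $\Xc$.

\begin{example}
(i) If $f(x,u)=g(x)$ ignores the input, then $\hecho$ is the topological entropy of $g$.
(ii) Suppose that all maps $f(\cdot,u)$ are $L$-Lipschitz with $L\ge1$ and that $\Xc$ has upper box dimension $D<\infty$. The trajectories that start in an $\eps L^{-n}$-net form a tracking family, so $\hecho\le D\log L$.
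\end{example}

\subsection{The capacity formula}\label{subsec_capacity}

The \textbf{input entropy} is $\hin:=\sup_\eta H(\eta(U_1)\mid U_{\le0})$, where $\eta$ runs over the partitions of $\Uc$. For finite $\Uc$, this is the usual entropy rate. It is infinite for Gaussian white noise and zero for inputs that are determined by their past.

\begin{theorem}\label{thm_capacity}
The anticipation capacity is
\[
\sup_{\mu\in\Sol}\alpha(\mu)=\min\{\hin,\hecho\}.
\]
The same holds if the anticipation rate is defined with a limit inferior.
\end{theorem}

The formula gives an exact threshold for forecasting. Suppose $\Uc$ is finite. Given a solution and a readout, let $e_t$ be the smallest error probability of a guess of $U_{t+1}$ based on $(Y_{1:t},U_{\le t})$.

\begin{corollary}\label{cor_forecast}
The error rate $\liminf_n\frac1n\sum_{t=1}^ne_t$ can be made arbitrarily small by the choice of a solution and a readout if and only if $\hecho\ge\hin$.
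\end{corollary}

\section{Stationary stochastic solutions}\label{sec_stationary}

For stationary solutions, the readouts can be eliminated, and the anticipation rate detects every failure of causality.

\begin{proposition}\label{prop_rate}
If $\mu\in\Stat$, then $\alpha(\mu)=I(X_{\le0};U_1\mid U_{\le0})$. Furthermore, $\mu$ is causal if and only if $\alpha(\mu)=0$.
\end{proposition}

\subsection{A variational principle}

The randomness that remains in the states once the entire input is known is measured by the \textbf{fiber entropy}
\begin{equation}\label{eq_fiber}
h(\mu):=\sup_\xi h(\mu,\xi),\qquad h(\mu,\xi):=\lim_{n\to\infty}\frac1nH(\xi(X_1),\dots,\xi(X_n)\mid U),
\end{equation}
where $\xi$ runs over the partitions of $\Xc$. By the classical variational principle \cite{LW,Bog}, $\htop:=\sup_{\mu\in\Stat}h(\mu)$ is the topological fiber entropy. It is the growth rate of the number of distinguishable trajectories for a typical input that is known in advance. Tracking in real time adds one term.

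\begin{theorem}\label{thm_vp}
The echo entropy satisfies
\[
\hecho=\sup_{\mu\in\Stat}\big(h(\mu)+\alpha(\mu)\big)=\sup_{\mu\in\Erg}\big(h(\mu)+\alpha(\mu)\big).
\]
\end{theorem}

In particular, $\htop\le\hecho\le\htop+\hin$. The next result relates the echo entropy to the number of solutions, which is the quantity studied in \cite{OR}.

\begin{corollary}\label{cor_countable}
Suppose that, for $\Xi$-almost every input, the solutions $(x_t)_{t\le 0}$ of the state equation take at most countably many values at time zero. Then, $\hecho=0$.
\end{corollary}

Theorems~\ref{thm_capacity} and \ref{thm_vp} are linked by the fact that fiber entropy can be converted into anticipation without loss and without changing the law of the input.

\begin{theorem}\label{thm_conversion}
Let $\mu\in\Erg$ and $R<\min\{\hin,h(\mu)+\alpha(\mu)\}$. Then, there exist a readout and a representation of $\mu$ as a mixture of solutions $\mu^\kappa\in\Sol$ such that almost every $\mu^\kappa$ satisfies
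\[
\liminf_{n\to\infty}\frac1n\sum_{t=1}^nI(Y_{1:t};U_{t+1}\mid U_{\le t})>R.
\]
\end{theorem}

Thus, if $\hin>0$, even a causal ergodic solution with positive fiber entropy is an average of solutions that all anticipate at a positive rate.

\subsection{Automatic causality}

We add an idle channel to the input as follows. Let $\hat\Xi$ be the law of $(U_t,V_t)_{t\in\Z}$, where the $V_t$ are independent, uniform on $[0,1]$, and independent of $U$. Let $\hat f(x,(u,v)):=f(x,u)$. Note that $\hat\Xi$ is ergodic.

\begin{theorem}\label{thm_idle}
If $\hecho(f,\Xi)=0$, then every stationary solution for $(f,\Xi)$ is causal. In general, $\hecho(f,\Xi)$ is the supremum of the anticipation rates of the stationary solutions for $(\hat f,\hat\Xi)$. In particular, all of those are causal if and only if $\hecho(f,\Xi)=0$.
\end{theorem}

The idle channel cannot be omitted. Nor can the supremum in Theorem~\ref{thm_capacity} be restricted to stationary solutions.

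\begin{theorem}\label{thm_example}
Let $\Xi$ be the law of fair coin tosses on $\Uc=\{-1,1\}$. There exists a continuous state map on a Cantor space with $\hecho=\htop\ge\log2$ all of whose stationary solutions are causal. Its anticipation capacity has the largest possible value $\log2$.
\end{theorem}

\begin{remark}
These results apply to individual time series. Suppose that $u$ is generic for $\Xi$, that is, $\frac1n\sum_{t=0}^{n-1}\delta_{\sigma^tu}\to\Xi$. For any initial state $x$, every limit of the empirical laws of $(f_u^t(x),\sigma^tu)$ is the law of $(X_0,U)$ under a stationary solution. If $\hecho=0$, that solution is causal. For coin tosses, this says that along every normal sequence the state is asymptotically independent of the upcoming symbols. For selection rules of positive lower density, this contains Agafonov's theorem \cite{Agafonov}, in which $\Xc$ is finite, and Weiss's theorem \cite{Weiss}, in which $f$ ignores the input. Kamae \cite{Kamae} proved a converse to the latter. Theorem~\ref{thm_example} shows that the analogous converse fails for driven systems, and Theorem~\ref{thm_idle} provides a substitute.
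\end{remark}

\subsection{On a saturated neuron}

Let $\Xc=[-1,1]$, let the inputs be fair coin tosses in $\{-1,1\}$, and fix $\lambda>1$. Consider
\[
f(x,u)=\mathrm{sat}\big(\lambda x-(\lambda-1)u\big),\qquad \mathrm{sat}(z):=\max\{-1,\min\{1,z\}\}.
\]
Both maps $f(\cdot,\pm1)$ fix the points $1$ and $-1$ and are therefore onto. Hence, every finite trajectory extends to a solution. Two left-infinite inputs with the same last $n$ entries thus have solutions with the same final segments of length $n$. This means that the system has the fading memory property of \cite{OR} at every input, with respect to the product topologies.

An ergodic solution is either constantly $1$, constantly $-1$, or never saturates. In the last case, solving the state equation backwards gives
\[
X_t=(\lambda-1)\sum_{k\ge1}\lambda^{-k}U_{t+k}.
\]
So there are exactly three ergodic solutions. Each is a function of the input, whence $\htop=0$. In the third, $(X_0,U_1)$ is independent of $U_{\le0}$, and $(X_0,U_{\le 0})$ determines $X_{\le0}$. Its anticipation rate is therefore $I(X_0;U_1)$. This is the projection entropy of the law $\nu_\lambda$ of $X_0$, which is a Bernoulli convolution. Feng and Hu \cite{FH} proved that the dimension of a self-similar measure is its projection entropy divided by its Lyapunov exponent. Theorems~\ref{thm_capacity} and \ref{thm_vp} now give
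\[
\sup_{\mu\in\Sol}\alpha(\mu)=\hecho=I(X_0;U_1)=\dim(\nu_\lambda)\log\lambda.
\]
For $\lambda\ge2$, the sign of $X_0$ is $U_1$, and this number is $\log2$. The neuron has fading memory and no chaos, and yet tracking it in real time takes exponentially many filters. The entire echo entropy comes from the non-causal solution.

\section{On abstract pairs of processes}\label{sec_abstract}

In this section, $X$ and $U$ are arbitrary processes with values in $\Xc$ and $\Uc$. The state equation plays no role. We write $\Gc_t$ for the sigma-algebra generated by $(X_{\le t},U_{\le t})$.

\subsection{An information balance}

For a readout $\phi\colon\Xc\to P(A)$, set
\[
D_n(\phi):=\sum_{t=1}^n\big(H(Y_t\mid Y_{1:t-1},U_{\le t})-H(Y_t\mid X_t)\big).
\]
This is the uncertainty about the outputs for an observer who learns the inputs as they arrive, with the measurement noise subtracted. It involves $X_t$ only for $t\ge1$.

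\begin{lemma}\label{lem_balance}
We have $D_n(\phi)=I(X_{1:n};Y_{1:n}\mid U_{\le n})+\sum_{t=1}^{n-1}I(Y_{1:t};U_{t+1}\mid U_{\le t})$.
\end{lemma}

\begin{proof}
By the chain rule,
\[
H(Y_{1:t+1}\mid U_{\le t+1})-H(Y_{1:t}\mid U_{\le t})=H(Y_{t+1}\mid Y_{1:t},U_{\le t+1})-I(Y_{1:t};U_{t+1}\mid U_{\le t}).
\]
Sum over $0\le t<n$ and subtract $H(Y_{1:n}\mid X_{1:n},U_{\le n})=\sum_{t=1}^nH(Y_t\mid X_t)$.
\end{proof}

Let $\omega_\phi(\eps)$ be the supremum of $H(p)-H(\phi(x))$ over all $x\in\Xc$ and all $p$ in the closed convex hull of $\{\phi(x')\colon d(x,x')\le2\eps\}$. By uniform continuity, $\omega_\phi(\eps)\to0$ as $\eps\to0$.

\begin{lemma}\label{lem_tracking}
Let $v^1,\dots,v^N$ be causal filters. Suppose that, with probability at least $1-\delta$, some $j$ satisfies $d(X_t,v_t^j(U))\le\eps$ for all $1\le t\le n$. Then,
\[
D_n(\phi)\le\log(N+1)+n\,\omega_\phi(\eps)+n\delta\log\#A.
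\]
\end{lemma}

\begin{proof}
Let $J$ be the smallest such $j$, and let $J=0$ if there is none. Put $a_t:=H(J\mid Y_{1:t-1},U_{\le t})$. Then,
\begin{align*}
H(Y_t\mid Y_{1:t-1},U_{\le t})&\le I(J;Y_t\mid Y_{1:t-1},U_{\le t})+H(Y_t\mid J,U_{\le t})\\
&\le a_t-a_{t+1}+H(Y_t\mid J,U_{\le t}).
\end{align*}
The conditional law of $Y_t$ given $(J,U_{\le t})$ is $\E[\phi(X_t)\mid J,U_{\le t}]$. On $\{J\ne0\}$, the state $X_t$ lies within $\eps$ of the point $v_t^J(U)$, which is a function of $(J,U_{\le t})$. On this event, the conditional law is thus an average of values of $\phi$ at points within $2\eps$ of $X_t$. It follows that
\[
H(Y_t\mid J,U_{\le t})\le H(Y_t\mid X_t)+\omega_\phi(\eps)+\delta\log\#A.
\]
Sum over $t$ and use $a_1\le\log(N+1)$.
\end{proof}

\subsection{Stationary pairs}

From now on, suppose that $(X,U)$ is stationary with law $\mu$, and define $h(\mu)$ by \eqref{eq_fiber}. Fix an increasing sequence of partitions $\xi^\ell$ that generates the Borel sigma-algebra of $\Xc$. Then, $h(\mu,\xi^\ell)\to h(\mu)$. The map $x\mapsto\delta_{\xi^\ell(x)}$ can be approximated by readouts in $L^1$ with respect to the law of $X_0$. By \eqref{eq_fano}, we can therefore fix readouts $\phi^\ell$ whose outputs $Y^\ell$ satisfy
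\begin{equation}\label{eq_fine}
H(\xi^\ell(X_t)\mid Y_t^\ell)\le\ell^{-2}.
\end{equation}

\begin{lemma}\label{lem_approx}
For every $t\in\Z$ and every random variable $K$,
\[
\lim_{\ell\to\infty}I(Y^\ell_{t-\ell:t};U_{t+1}\mid U_{\le t},K)=I(X_{\le t};U_{t+1}\mid U_{\le t},K).
\]
\end{lemma}

\begin{proof}
Each term on the left is at most the right-hand side by data processing. By \eqref{eq_fano} and \eqref{eq_fine}, it is at least
\[
I\big(\xi^\ell(X_{t-\ell}),\dots,\xi^\ell(X_t);U_{t+1}\mid U_{\le t},K\big)-(\ell+1)\ell^{-2}.
\]
The sigma-algebras in the first argument increase to the one generated by $X_{\le t}$.
\end{proof}

By stationarity and martingale convergence, $D_n(\phi)/n$ converges to
\[
D(\mu,\phi):=H(Y_0\mid Y_{\le-1},U_{\le0})-H(Y_0\mid X_0).
\]

\begin{lemma}\label{lem_stationary}
We have $\sup_\phi D(\mu,\phi)=h(\mu)+I(X_{\le0};U_1\mid U_{\le0})$. Furthermore, $D(\mu,\phi)$ is the average of $D(\,\cdot\,,\phi)$ over the ergodic components of $\mu$.
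\end{lemma}

\begin{proof}
Cutting $Y_{1:n}$ into blocks of length $p$ shows that
\[
\limsup_n\tfrac1nH(Y_{1:n}\mid U_{\le n})\le\tfrac1pH(Y_{1:p}\mid U_{\le p+k})
\]
for every $k$. Letting $k\to\infty$ and then $p\to\infty$, we see that $\frac1nH(Y_{1:n}\mid U_{\le n})$ and $\frac1nH(Y_{1:n}\mid U)$ have the same limit. Moreover,
\begin{equation}\label{eq_monotone}
I(Y_{1:t};U_{t+1}\mid U_{\le t})=I(Y_{1-t:0};U_1\mid U_{\le0})\uparrow I(Y_{\le0};U_1\mid U_{\le0})\le I(X_{\le0};U_1\mid U_{\le0})
\end{equation}
as $t\to\infty$. Hence, Lemma~\ref{lem_balance} gives
\begin{equation}\label{eq_split}
D(\mu,\phi)=\lim_{n\to\infty}\frac1nI(X_{1:n};Y_{1:n}\mid U)+I(Y_{\le0};U_1\mid U_{\le0}).
\end{equation}
If the cells of a partition $\xi$ have diameter at most $\eps$, then
\[
I(X_{1:n};Y_{1:n}\mid U)\le H(\xi(X_1),\dots,\xi(X_n)\mid U)+n\big(H(Y_0\mid\xi(X_0))-H(Y_0\mid X_0)\big),
\]
and the last bracket is at most $\omega_\phi(\eps)$. So the first term in \eqref{eq_split} is at most $h(\mu)$. Together with \eqref{eq_monotone}, this proves the upper bound on $D(\mu,\phi)$. For $\phi=\phi^\ell$, the first term is at least $h(\mu,\xi^\ell)-\ell^{-2}$ by \eqref{eq_fine}, and the second term tends to $I(X_{\le0};U_1\mid U_{\le0})$ by Lemma~\ref{lem_approx}. This proves the first claim.

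Let $Z$ be a shift-invariant function of $(X,U)$ with finitely many values. The numbers $I(Z;Y_t\mid Y_{\le t-1},U_{\le t})$ do not depend on $t$. By the telescoping in the proof of Lemma~\ref{lem_tracking}, their sum over $t\ge1$ is at most $H(Z)$, so they vanish. Let $Z$ increase to the invariant sigma-algebra. We find that additional conditioning on this sigma-algebra does not change $H(Y_0\mid Y_{\le-1},U_{\le0})$. Since $H(Y_0\mid X_0)=\E[H(\phi(X_0))]$ is linear in $\mu$, the second claim follows.
\end{proof}

\subsection{Extraction of a key}

We now construct a process $K$ that by itself says nothing about the input, but that says a lot about the upcoming inputs to someone who knows the past states. It is essential that $K$ be exactly independent of $U$, because conditioning on $K$ must not change the law of the input.

\begin{proposition}\label{prop_key}
Suppose $\mu$ is ergodic, and let $0<\rho<h(\mu)$ and $\gamma>0$. Then, there exist $m\in\N$ and, on an extension of the probability space, a process $K=(K_k)_{k\in\Z}$ with values in $\{1,\dots,M\}$, where $M:=\lceil e^{m\rho}\rceil$, such that the following hold.
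\begin{enumerate}[\upshape (i)]\itemsep=0em
\item The $K_k$ are independent and uniform, and $K$ is independent of $U$. The law of $(X,U,K)$ is invariant under $\sigma^m\times\sigma^m\times\sigma$.
\item $H(K_0\mid\Gc_m)\le m\gamma$.
\end{enumerate}
If $\rho<H(\eta(U_1)\mid\Gc_0)$ for some partition $\eta$ of $\Uc$, then we can also achieve the following.
\begin{enumerate}[\upshape (i)]\setcounter{enumi}{2}
\item $H(K_0\mid\Gc_0)\ge m(\rho-\gamma)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We treat the case in which $\eta$ is given. Otherwise, take $\eta$ constant and omit all statements about conditioning on $\Gc_0$.

\textit{Step 1: Long blocks are hard to guess.}
Choose a partition $\xi$ with $h(\mu,\xi)>\rho$. Let $\Hc_t$ be generated by $(\xi(X_s))_{s\le t}$ and the entire input $U$, so that $h(\mu,\xi)=H(\xi(X_1)\mid\Hc_0)$. Let $(Z_t,\Fc_t)$ stand for either $(\xi(X_t),\Hc_t)$ or $(\eta(U_t),\Gc_t)$. In both cases, $Z$ is adapted to the filtration, and we can fix $\rho'>\rho$ with $H(Z_1\mid\Fc_0)>\rho'$.

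Put $p_t(z):=\Pb(Z_t=z\mid\Fc_{t-1})$. By the ergodic theorem, the probability of the event
\[
E_m:=\Big\{\prod_{t=1}^mp_t(Z_t)\le e^{-m\rho'}\Big\}
\]
tends to one. For every word $z$, successive conditioning, with $0/0:=0$, gives
\[
\Pb(Z_{1:m}=z,\,E_m\mid\Fc_0)\le e^{-m\rho'}\,\E\Big[\prod_{t=1}^m\frac{\mathbf 1\{Z_t=z_t\}}{p_t(z_t)}\,\Big|\,\Fc_0\Big]\le e^{-m\rho'}.
\]

\textit{Step 2: One hash function serves both filtrations.}
Let $W_k:=(\xi(X_t),\eta(U_t))_{km<t\le(k+1)m}$. In both cases, $W_0$ determines $Z_{1:m}$, so the last bound also holds for $W_0$. Since $Me^{-m\rho'}\to0$, we can apply Lemma~\ref{lem_hash} twice and add the two estimates. We obtain numbers $\delta_m\to0$ and, for each $m$, a single map $\theta$ into $\{1,\dots,M\}$ with the following property. The conditional laws of $\theta(W_0)$ given $\Hc_0$ and given $\Gc_0$ both have expected total variation distance at most $\delta_m$ from the uniform law.

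\textit{Step 3: Correction to exact independence.}
Let $\pi^k$ be the conditional law of $K_k':=\theta(W_k)$ given $\Hc_{km}$. Take independent uniform random variables $\zeta_k$, independent of $(X,U)$, and use $\zeta_k$ to define $K_k$ as follows. If $K'_k=j$, set $K_k:=j$ with probability $\min\{1,1/(M\pi^k_j)\}$. Otherwise, draw $K_k$ with probabilities proportional to $(1/M-\pi_i^k)^+$, $1\le i\le M$. Then, $\Pb(K_k\ne K_k')\le\delta_m$, and $K_k$ is exactly uniform given $\Hc_{km}$ and $(\zeta_j)_{j<k}$. These determine $U$ and $(K_j)_{j<k}$. Since the construction commutes with the shift, (i) follows.

The variable $K_0'$ is $\Gc_m$-measurable, so $H(K_0\mid\Gc_m)\le\beta_M(\delta_m)$. The same correction, performed given $\Gc_0$, produces a uniform variable $K''$ that is independent of $\Gc_0$ and satisfies $\Pb(K''\ne K_0)\le2\delta_m$. Therefore, $H(K_0\mid\Gc_0)\ge\log M-\beta_M(2\delta_m)$. Since $\beta_M(2\delta_m)=o(m)$, (ii) and (iii) hold for large $m$.
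\end{proof}

\section{Proofs of results on stochastic solutions}\label{sec_proofs}

We return to the state equation. It implies that, for $t\ge0$, the sigma-algebra $\Gc_t$ is generated by $\Gc_0$ and $U_{1:t}$. By the chain rule, every solution and every random variable $K$ therefore satisfy
\begin{equation}\label{eq_chain}
\sum_{t=0}^{n-1}I(X_{\le t};U_{t+1}\mid U_{\le t},K)=I(X_{\le0};U_{1:n}\mid U_{\le0},K).
\end{equation}
Next, let $X_0$ be any random initial state, possibly dependent on $U$, and let $X_t=f^t_U(X_0)$. Apply Lemma~\ref{lem_tracking} with $N=N(n,\eps,\delta)$, let $n\to\infty$, and then let $\eps,\delta\to0$. This gives
\begin{equation}\label{eq_converse}
\limsup_{n\to\infty}\frac1nD_n(\phi)\le\hecho\qquad\text{for every readout }\phi.
\end{equation}

\subsection{Proofs for the variational principle}

\begin{proof}[Proof of Proposition~\ref{prop_rate}]
The formula follows from \eqref{eq_monotone} and Lemma~\ref{lem_approx}. By \eqref{eq_chain}, we have $I(X_{\le0};U_{1:n}\mid U_{\le0})=n\alpha(\mu)$. A stationary solution is causal if and only if the left-hand side vanishes for all $n$.
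\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_vp}]
By Lemma~\ref{lem_stationary}, the two suprema agree, and by \eqref{eq_converse} they are at most $\hecho$. Conversely, let $R$ be a real number larger than these suprema, and fix $\eps,\delta\in(0,1)$. We show that $N(n,\eps,\delta)\le\lceil e^{nR}\rceil$ for all large $n$. Using a partition of unity, choose a finite set $A\subseteq\Xc$ and a readout $\phi=(\phi_a)_{a\in A}$ such that $\phi_a(x)>0$ implies $d(a,x)\le\eps$.

\textit{Step 1: One predictor for all stationary solutions.}
A predictor is a measurable map $q$ that, for some $L\in\N$, assigns to $(y_{-L:-1},u_{\le0})$ a probability vector on $A$, with entries uniformly bounded away from zero. Since $L$ can be increased at will, the predictors form a convex set. For $\mu\in\Stat$, let
\[
\Psi(\mu,q):=\E[-\log q(Y_0\mid Y_{-L:-1},U_{\le0})]-H(Y_0\mid X_0).
\]
This is convex in $q$. Taking for $q$ the true conditional law, mixed with a small multiple of the uniform law, we find
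\[
\inf_q\Psi(\mu,q)=D(\mu,\phi)\le h(\mu)+\alpha(\mu).
\]
By stationarity, $\Psi(\mu,q)=\E[g_q(X_0,U)]$, where
\[
g_q(x,u):=\sum_{y_0,\dots,y_{L-1}\in A}\Big(\prod_{t=0}^{L-1}\phi_{y_t}(f_u^t(x))\Big)\,\KL\big(\phi(f_u^L(x))\,\big\|\,q(\,\cdot\mid y_{0:L-1},u_{\le L})\big).
\]
The function $g_q$ is bounded, measurable, and continuous in $x$. By Lemma~\ref{lem_uniform}, $\Psi(\cdot,q)$ is a continuous affine function on the compact convex set $\Stat$. Fan's minimax theorem \cite{Fan} allows a supremum and an infimum to be exchanged when the function is concave and upper semi-continuous on a compact convex set in the first variable and convex in the second. Hence, there exist a single predictor $q$ and a number $R'$ with
\[
\max_{\mu\in\Stat}\Psi(\mu,q)<R'<R.
\]

\textit{Step 2: The predictor works for all trajectories.}
Given $u$, let $Q_u$ be the law of the following random word $y_{0:n}$. Its first $L$ letters are independent and uniform, and each further letter $y_t$ is drawn from $q(\,\cdot\mid y_{t-L:t-1},u_{\le t})$. Let $P_{x,u}:=\bigotimes_{t=0}^n\phi(f_u^t(x))$, and let $S_{x,u}\subseteq A^{n+1}$ be its support. Jensen's inequality and the chain rule give
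\[
-\log Q_u(S_{x,u})\le\KL(P_{x,u}\,\|\,Q_u)\le L\log\#A+\sum_{t=0}^{n-L}g_q(f_u^t(x),\sigma^tu).
\]
By Lemma~\ref{lem_uniform}, there are sets $G_n$ of inputs with $\Xi(G_n)\to1$ such that $Q_u(S_{x,u})\ge e^{-nR'}$ for all $u\in G_n$ and all $x\in\Xc$.

\textit{Step 3: Random filters.}
Generate the word in Step 2 letter by letter from a uniform seed $s\in[0,1]^{n+1}$, using quantile functions. For a fixed seed, the letter $y_t\in A\subseteq\Xc$ is a measurable function of $u_{\le t}$. So each seed defines a causal filter up to time $n$, which we extend arbitrarily. For a fixed input, the word has law $Q_u$. If it belongs to $S_{x,u}$, then it follows the trajectory of $x$ within $\eps$.

Draw $\lceil e^{nR}\rceil$ independent seeds, and fix $u\in G_n$. Each $S_{x,u}$ is a product of subsets of $A$. As $x$ varies, there are thus at most $2^{(n+1)\#A}$ such sets. The probability that one of them contains none of the generated words is at most
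\[
2^{(n+1)\#A}\exp(-e^{n(R-R')}),
\]
which tends to zero. By Fubini's theorem, for large $n$ some choice of seeds yields a family that $(n,\eps)$-tracks the system on a set of inputs of measure at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_countable}]
Let $\mu\in\Stat$. The conditional law of $X_0$ given $U_{\le0}$ is purely atomic. Enumerate its atoms by measurable functions $x^1,x^2,\dots$ of $u_{\le0}$, and consider the causal filters $v_t^j(u):=f_u^t(x^j(u))$. For each $\delta>0$, finitely many of them suffice to reproduce $(X_t)_{t\ge1}$ exactly with probability at least $1-\delta$. Lemma~\ref{lem_tracking} gives $D(\mu,\phi)=0$ for every readout. The claim follows from Lemma~\ref{lem_stationary} and Theorem~\ref{thm_vp}.
\end{proof}

\subsection{Proofs for the capacity formula}

\begin{proof}[Proof of Theorem~\ref{thm_conversion}]
Abbreviate $\alpha=\alpha(\mu)$. If $R<\alpha$, then the trivial mixture works by \eqref{eq_monotone}. Suppose $\alpha\le R$. Every partition $\eta$ of $\Uc$ satisfies
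\[
H(\eta(U_1)\mid U_{\le0})\le\alpha+H(\eta(U_1)\mid\Gc_0).
\]
We can therefore choose $\eta$, $\rho$, and $\gamma>0$ such that
\[
R-\alpha+2\gamma<\rho<\min\{h(\mu),H(\eta(U_1)\mid\Gc_0)\}.
\]
Let $m$ and $K$ be given by Proposition~\ref{prop_key}. By \eqref{eq_chain} and the independence of $K$ and $U$,
\begin{align*}
\sum_{t=0}^{m-1}I(X_{\le t};U_{t+1}\mid U_{\le t},K)
&=I(X_{\le0},K;U_{1:m}\mid U_{\le0})\\
&=m\alpha+I(K;U_{1:m}\mid\Gc_0)\\
&\ge m\alpha+H(K_0\mid\Gc_0)-H(K_0\mid\Gc_m)>mR.
\end{align*}
By Lemma~\ref{lem_approx}, there exist a readout and $\ell\in\N$ with
\begin{equation}\label{eq_window}
\sum_{t=0}^{m-1}I(Y_{t-\ell:t};U_{t+1}\mid U_{\le t},K)>mR.
\end{equation}

Let $\mu^\kappa$ be the conditional law of $(X,U)$ given $K=\kappa$. These measures average to $\mu$. For almost every $\kappa$, the state equation holds $\mu^\kappa$-almost surely, and the input has law $\Xi$ because $K$ is independent of $U$. Thus, $\mu^\kappa\in\Sol$.

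Let $\iota_t(\kappa)$ be the value of $I(Y_{t-\ell:t};U_{t+1}\mid U_{\le t})$ under $\mu^\kappa$. This is a bounded function of $\kappa$, and its mean is the $t$-th summand in \eqref{eq_window}. The invariance in Proposition~\ref{prop_key}.(i) gives $\iota_{t+m}(\kappa)=\iota_t(\sigma\kappa)$ almost surely. By the ergodic theorem for the i.i.d.\ process $K$, the averages $\frac1n\sum_{t=1}^n\iota_t(\kappa)$ converge almost surely to a constant larger than $R$. Finally, under $\mu^\kappa$ we have $I(Y_{1:t};U_{t+1}\mid U_{\le t})\ge\iota_t(\kappa)$ for all $t>\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_capacity}]
Let $\mu\in\Sol$. For every readout,
\[
I(Y_{1:t};U_{t+1}\mid U_{\le t})=\sup_\eta I(Y_{1:t};\eta(U_{t+1})\mid U_{\le t})\le\hin.
\]
By Lemma~\ref{lem_balance}, the sum of these terms over $1\le t\le n$ is at most $D_{n+1}(\phi)$. With \eqref{eq_converse}, we obtain $\alpha(\mu)\le\min\{\hin,\hecho\}$.

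Conversely, let $R<\min\{\hin,\hecho\}$. By Theorem~\ref{thm_vp}, some $\mu\in\Erg$ satisfies $h(\mu)+\alpha(\mu)>R$. Theorem~\ref{thm_conversion} then provides a solution whose rate exceeds $R$, even with the limit inferior.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_forecast}]
Put $H_t:=H(U_{t+1}\mid Y_{1:t},U_{\le t})=\hin-I(Y_{1:t};U_{t+1}\mid U_{\le t})$. Every probability vector $p$ satisfies $1-\max_ip_i\le H(p)$. Together with \eqref{eq_fano}, this gives $e_t\le H_t\le\beta_{\#\Uc}(e_t)$. Since $\beta_{\#\Uc}$ is concave, the error rate can be made arbitrarily small if and only if the capacity equals $\hin$.
\end{proof}

\subsection{Proofs for automatic causality}

\begin{proof}[Proof of Theorem~\ref{thm_idle}]
The first claim follows from Theorem~\ref{thm_vp} and Proposition~\ref{prop_rate}. A tracking family for $(f,\Xi)$ is also one for $(\hat f,\hat\Xi)$. By Theorem~\ref{thm_capacity}, no solution for $(\hat f,\hat\Xi)$ therefore anticipates at a rate above $\hecho(f,\Xi)$. In view of Theorem~\ref{thm_vp}, it remains to approach $h(\mu)+\alpha(\mu)$ for a given $\mu\in\Erg$. If $h(\mu)=0$, take $V$ independent of $(X,U)$.

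Otherwise, let $0<\rho<h(\mu)$ and $\gamma>0$, and take $m$, $M$, and $K$ with properties (i) and (ii) of Proposition~\ref{prop_key}. We place the key in the idle channel. Let $V'_t$ be further independent uniform variables on $[0,1]$. Set $V_t:=(K_k-V_t')/M$ if $t=(k+1)m$, and $V_t:=V_t'$ if $t$ is not a multiple of $m$. Then, $\hat U:=(U,V)$ has law $\hat\Xi$, the law of $(X,\hat U)$ is $\sigma^m$-invariant, and $V_m$ determines $K_0$. Since $V$ is i.i.d.\ and independent of $U$,
\begin{align*}
I(X_{\le0};\hat U_{1:m}\mid\hat U_{\le0})
&\ge I(X_{\le0};U_{1:m}\mid\hat U_{\le0})+I(X_{\le0};K_0\mid\hat U_{\le0},U_{1:m})\\
&\ge I(X_{\le0},V_{\le0};U_{1:m}\mid U_{\le0})+\log M-H(K_0\mid\Gc_m)\\
&\ge m(\alpha(\mu)+\rho-\gamma).
\end{align*}
Shift $(X,\hat U)$ by an independent time $S$ that is uniform on $\{0,\dots,m-1\}$. The result is a stationary solution $\hat\mu$ for $(\hat f,\hat\Xi)$. Before the shift, the summands in \eqref{eq_chain} for the input $\hat U$ are $m$-periodic in $t$. The shifted process thus satisfies
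\[
I(X_{\le0};\hat U_{1:nm}\mid\hat U_{\le0},S)\ge nm(\alpha(\mu)+\rho-\gamma).
\]
Removing $S$ from the conditioning costs at most $\log m$ and turns the left-hand side into $nm\,\alpha(\hat\mu)$. Letting $n\to\infty$ gives $\alpha(\hat\mu)\ge\alpha(\mu)+\rho-\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_example}]
The system shifts a tape of symbols. It also tests its own history for correlations between states and subsequent inputs, and it erases symbols when a test fails.

\textit{Construction.}
A tape is a sequence $b=(b_k)_{k\ge1}$ in $A:=\{0,\dots,15\}$. A state is a record $x=(b^s,w_s)_{s\le0}$ of tapes $b^s$ and inputs $w_s\in\Uc$. With the product topology, the states form a Cantor space $\Xc$. Let $T\colon\Xc\to\Xc$ delete the most recent entry of a record. Let $g_1,g_2,\dots$ list the indicator functions of the clopen subsets of $\Xc$, each infinitely often. Put $n_k:=k^22^{k+1}$ and
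\[
c_k(x):=\frac1{n_k}\sum_{j=1}^{n_k}g_k(T^jx)\,w_{1-j}.
\]
We say that $x$ passes test $k$ if $|c_k(x)|\le1/k$. Define $f(x,u)$ by appending $(b',u)$ to the record $x$, where $b'_k:=b^0_{k+1}$ if $x$ passes test $k$ and $b'_k:=0$ otherwise. Every coordinate of $f$ is locally constant, so $f$ is continuous. Along a solution,
\begin{equation}\label{eq_test}
c_k(X_t)=\frac1{n_k}\sum_{j=1}^{n_k}g_k(X_{t-j})\,U_{t-j+1}.
\end{equation}

\textit{All stationary solutions are causal.}
The state $X_0$ determines $(X_{\le0},U_{\le0})$. By Proposition~\ref{prop_rate}, it suffices to show that $U_1$ is independent of $X_0$. This means that $\E[g(X_0)U_1]=0$ for the indicator function $g$ of every clopen set. The condition is linear in $\mu$, so we may assume that $\mu$ is ergodic.

Suppose that $\E[g(X_0)U_1]=c\ne0$. By \eqref{eq_test} and the ergodic theorem, $c_k(X_0)\to c$ along those $k$ with $g_k=g$. Along these $k$, the probability of passing test $k$ tends to zero. A non-zero symbol in position $i$ of a tape has previously occupied every position $k\ge i$, and test $k$ was passed when it entered that position. By stationarity, such a symbol has probability zero. So all tapes are almost surely zero, and $X_0$ is a function of $U_{\le0}$. This gives $c=0$, a contradiction.

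\textit{The echo entropy is large.}
Consider the random initial state $X_0=(b^s,U_s)_{s\le0}$ in which the tapes $b^s$, $s<0$, are zero and $b^0$ consists of independent uniform symbols $B_1,B_2,\dots$, independent of $U$. For $t\ge0$, put $X_t:=f_U^t(X_0)$ and $X_{-t}:=T^tX_0$. Then, \eqref{eq_test} still holds, and $U_{t+1}$ is independent of $X_t$ for all $t\in\Z$. The summands in \eqref{eq_test} are therefore orthogonal. By Chebyshev's inequality, $X_t$ fails test $k$ with probability at most $k^2/n_k=2^{-k-1}$.

Let $Y_t$ be the first symbol of the most recent tape of $X_t$. This is the output of a locally constant readout without noise. For $t\ge1$, we have $Y_t=B_{t+1}$ unless $X_{t-k}$ fails test $k$ for some $1\le k\le t$. Hence, $\Pb(Y_t\ne B_{t+1})\le1/2$, and \eqref{eq_fano} gives
\[
D_n\ge H(Y_{1:n}\mid U)\ge H(B_{2:n+1})-n\beta_{16}(1/2)=n\log2.
\]
By \eqref{eq_converse}, $\hecho\ge\log2$. Theorem~\ref{thm_vp} gives $\hecho=\htop$, and Theorem~\ref{thm_capacity} gives the capacity.
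\end{proof}

\section{Conclusion}\label{sec_conclusion}

We have measured how far the stochastic solutions of a state-space system can be from causal. The answer is governed by the number of causal filters needed to track the system. The growth rate of this number obeys a variational principle in which chaos and anticipation enter on equal terms, and the former can be converted into the latter until the entropy of the input is exhausted.

Two questions remain open. We have not determined the largest anticipation rate of a stationary solution in the absence of an idle channel. Theorem~\ref{thm_example} shows that it can be zero while the capacity is maximal, but we do not know whether such a gap can occur for smooth finite-dimensional systems. We have also used compactness throughout, and an extension to unbounded state spaces would require a growth condition on the solutions.

\appendix

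\section{Lemmas from hashing and ergodic theory}\label{sec_appendix}

The first lemma is a version of the leftover hash lemma \cite{HILL}.

\begin{lemma}\label{lem_hash}
Let $W$ be a random variable with finitely many values, $\Fc$ a sigma-algebra, and $E$ an event with $\Pb(W=w,\,E\mid\Fc)\le c$ for all $w$. Let $\theta$ be a uniformly random map from the range of $W$ into $\{1,\dots,M\}$. On average over $\theta$, the conditional law of $\theta(W)$ given $\Fc$ has expected total variation distance at most $\Pb(E^c)+\frac12\sqrt{Mc}$ from the uniform law.
\end{lemma}

\begin{proof}
Put $p_w:=\Pb(W=w,\,E\mid\Fc)$ and $r_j:=\sum_wp_w\mathbf 1\{\theta(w)=j\}$. With respect to $\theta$, the variable $r_j$ has mean $\bar r:=\Pb(E\mid\Fc)/M$ and variance at most $\sum_wp_w^2/M\le c/M$. So the mean of $\sum_j|r_j-\bar r|$ is at most $\sqrt{Mc}$. The conditional law of $\theta(W)$ has $\ell^1$-distance $\Pb(E^c\mid\Fc)$ from $(r_j)_j$, and the uniform law has the same distance from $(\bar r,\dots,\bar r)$. The triangle inequality completes the proof.
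\end{proof}

The second lemma is a semi-uniform ergodic theorem; see \cite{Cao} for a subadditive version.

\begin{lemma}\label{lem_uniform}
The set $\Stat$ is non-empty, convex, and weakly compact. Let $g\colon\Xc\times\Uc^\Z\to\mathbb R$ be bounded, measurable, and continuous in its first argument. Then, $\mu\mapsto\E_\mu[g(X_0,U)]$ is continuous on $\Stat$, and for $\Xi$-almost every $u$,
\[
\lim_{n\to\infty}\frac1n\max_{x\in\Xc}\sum_{t=0}^{n-1}g(f_u^t(x),\sigma^tu)=\max_{\mu\in\Stat}\E_\mu[g(X_0,U)].
\]
\end{lemma}

\begin{proof}
The set $\Stat$ is convex and closed. It is tight because $\Xc$ is compact and the input law is fixed. The map $u\mapsto g(\cdot,u)$ can be approximated in $L^1(\Xi;C(\Xc))$ by bounded continuous maps. Hence, $\nu\mapsto\int g\,d\nu$ is weakly continuous on the compact set of probability measures on $\Xc\times\Uc^\Z$ with second marginal $\Xi$.

The maxima on the left-hand side form a subadditive sequence. By Kingman's theorem, the limit exists almost surely and in $L^1$, and it is a constant $\Gamma$. Clearly, $\Gamma\ge\E_\mu[g(X_0,U)]$ for all $\mu\in\Stat$. Conversely, let $x_n(u)$ be a measurable maximizer, and let $\Theta(x,u):=(f(x,u_1),\sigma u)$. Let $\nu_n$ be the average of the laws of $\Theta^t(x_n(U),U)$ over $0\le t<n$. Then, $\int g\,d\nu_n\to\Gamma$. Any limit point $\nu$ is $\Theta$-invariant, has second marginal $\Xi$, and satisfies $\int g\,d\nu=\Gamma$. Its natural extension is a stationary solution under which $(X_0,U)$ has law $\nu$.
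\end{proof}

\begin{thebibliography}{99}

\bibitem{Agafonov}
{\sc Agafonov, V.~N.} Normal sequences and finite automata. {\em Soviet Mathematics Doklady 9} (1968), 324--325.

\bibitem{AV}
{\sc Avila, A., and Viana, M.} Extremal Lyapunov exponents: an invariance principle and applications. {\em Inventiones Mathematicae 181} (2010), 115--178.

\bibitem{Bog}
{\sc Bogensch\"utz, T.} Entropy, pressure, and a variational principle for random dynamical systems. {\em Random \& Computational Dynamics 1} (1992/93), 99--116.

\bibitem{BRH}
{\sc Brown, A., and Rodriguez Hertz, F.} Entropy formula for Furstenberg entropy: invariance principle and exact dimensionality of contracting stationary measures. {\em arXiv:2611.41798} (2026).

\bibitem{Cao}
{\sc Cao, Y.} On growth rates of sub-additive functions for semi-flows: determined and random cases. {\em Journal of Differential Equations 231} (2006), 1--17.

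\bibitem{Crauel}
{\sc Crauel, H.} Extremal exponents of random dynamical systems do not vanish. {\em Journal of Dynamics and Differential Equations 2} (1990), 245--291.

\bibitem{Fan}
{\sc Fan, K.} Minimax theorems. {\em Proceedings of the National Academy of Sciences 39} (1953), 42--47.

\bibitem{FH}
{\sc Feng, D.-J., and Hu, H.} Dimension theory of iterated function systems. {\em Communications on Pure and Applied Mathematics 62} (2009), 1435--1500.

\bibitem{GHN}
{\sc Gossner, O., Hern\'andez, P., and Neyman, A.} Optimal use of communication resources. {\em Econometrica 74} (2006), 1603--1636.

\bibitem{Gray}
{\sc Gray, R.~M.} {\em Entropy and Information Theory}, 2~ed. Springer, 2011.

\bibitem{HILL}
{\sc H{\aa}stad, J., Impagliazzo, R., Levin, L.~A., and Luby, M.} A pseudorandom generator from any one-way function. {\em SIAM Journal on Computing 28} (1999), 1364--1396.

\bibitem{Jaeger}
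{\sc Jaeger, H.} The ``echo state'' approach to analysing and training recurrent neural networks -- with an Erratum note. GMD Report 148, German National Research Center for Information Technology, 2010.

\bibitem{Kamae}
{\sc Kamae, T.} Subsequences of normal sequences. {\em Israel Journal of Mathematics 16} (1973), 121--149.

\bibitem{Led86}
{\sc Ledrappier, F.} Positivity of the exponent for stationary sequences of matrices. In {\em Lyapunov Exponents}, vol.~1186 of {\em Lecture Notes in Mathematics}. Springer, 1986, pp.~56--73.

\bibitem{Led26}
{\sc Ledrappier, F.} Invariance Principle and dynamics. {\em arXiv:2602.21131} (2026).

\bibitem{LW}
{\sc Ledrappier, F., and Walters, P.} A relativised variational principle for continuous transformations. {\em Journal of the London Mathematical Society (2) 16} (1977), 568--576.

\bibitem{Malicet}
{\sc Malicet, D.} Random walks on $\mathrm{Homeo}(S^1)$. {\em Communications in Mathematical Physics 356} (2017), 1083--1116.

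\bibitem{MM}
{\sc Massey, J.~L., and Massey, P.~C.} Conservation of mutual and directed information. In {\em Proceedings of the IEEE International Symposium on Information Theory} (2005), pp.~157--158.

\bibitem{OR}
{\sc Ortega, J.-P., and Rossmannek, F.} Stochastic dynamics learning with state-space systems. {\em arXiv preprint} (August 2025).

\bibitem{RST}
{\sc Rakhlin, A., Sridharan, K., and Tewari, A.} Sequential complexities and uniform martingale laws of large numbers. {\em Probability Theory and Related Fields 161} (2015), 111--153.

\bibitem{VP}
{\sc Venkataramanan, R., and Pradhan, S.~S.} Source coding with feed-forward: rate-distortion theorems and error exponents for a general source. {\em IEEE Transactions on Information Theory 53} (2007), 2154--2179.

\bibitem{Weiss}
{\sc Weiss, B.} Normal sequences as collectives. In {\em Proceedings of the Symposium on Topological Dynamics and Ergodic Theory}. University of Kentucky, 1971.

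\bibitem{YAG}
{\sc Yassaee, M.~H., Aref, M.~R., and Gohari, A.} Achievability proof via output statistics of random binning. {\em IEEE Transactions on Information Theory 60} (2014), 6760--6786.

\end{thebibliography}
\end{document}
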